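\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Rus}{\mathscr{R}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\OP}{\mathscr{O}}
\newcommand{\un}{\underline{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\down}{\operatorname{down}}

\title{Sharp Bounds on the Discontinuities of\\ Ruspini Partitions in G\"odel Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{Ruspini partition} consists of $n$ functions $[0,1]\to[0,1]$ that add up to $1$. Its theory in G\"odel logic is encoded by a finite forest. Codara, D'Antona and Marra showed that such a forest with at most $L$ leaves can be realized with at most $L-1$ discontinuities in each function, and that a discontinuity may be unavoidable. We find the optimal bound to within absolute constant factors, for all large $n$ and all $L\geq2$. Our first main result shows, in particular, that it is asymptotic to $(1-\alpha)\lfloor L/2\rfloor$ when $L=(n!)^{\alpha+o(1)}$ and $0\leq\alpha<1$. Our second main result shows that the worst case over all forests is asymptotic to $\kappa\,n^{-3/2}\,n!/(\log2)^{n+1}$, for an explicit constant $\kappa=0.998\ldots$ By contrast, for $n\ge 2$ the worst case is within $2$ of $2^n/n$ if weak Ruspini partitions are allowed, and lies between $n-1$ and $n+4$ for $2$-overlapping Ruspini partitions.
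\end{abstract}

\section{Introduction}\label{s:intro}

Fix an integer $n\geq2$, and put $\un=\{1,\dots,n\}$. We consider families
\[
P=(f_1,\dots,f_n)
\]
of \emph{fuzzy sets} $f_i\colon[0,1]\to[0,1]$, and we regard $P$ as a map from $[0,1]$ to $[0,1]^n$. Logarithms are natural, and asymptotic notation refers to $n\to\infty$.

\begin{defn}
The family $P$ is a \emph{Ruspini partition} \cite{ruspini} if it takes its values in the simplex
\[
\Delta=\{p\in[0,1]^n\mid p_1+\dots+p_n=1\}.
\]
It is \emph{$2$-overlapping} if at most two of its members are positive at any given point.
\end{defn}

Each $x\in[0,1]$ assigns the truth value $f_i(x)$ to a propositional variable $X_i$. In G\"odel logic \cite{hajek}, conjunction and disjunction are evaluated by minimum and maximum. The implication $a\to b$ has value $1$ if $a\leq b$ and value $b$ otherwise, and $\neg a$ stands for $a\to0$. The \emph{theory} of $P$ consists of the formulas in $X_1,\dots,X_n$ that take value $1$ at every $x$. Two families are \emph{G\"odel-equivalent} if they have the same theory.

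To see the question we are concerned with, imagine a designer who has settled on the logical relations among $n$ descriptions of a physical quantity, and must now draw their membership functions. The designer would like these to be continuous, but the theory may forbid it. For instance, suppose that $X_1\vee X_2$ and $\neg(X_1\wedge X_2)$ belong to the theory, while $X_1$ and $X_2$ do not. Then $f_1$ takes precisely the values $0$ and $1$, so it has to jump. How many jumps can a theory force?

Codara, D'Antona and Marra \cite{cdm} encode the theory of $P$ by a finite forest $F(P)$. The forests of Ruspini partitions are called \emph{Ruspini subforests}. The largest one has $L_n-1$ leaves, where $L_n\sim n!/(\log2)^{n+1}$ is twice the $n^{\rm th}$ ordered Bell number.

\begin{defn}
Let $d(P)$ be the largest number of points of discontinuity of a member of $P$. For a Ruspini subforest $F$, let $d(F)$ be the minimum of $d(P)$ over the Ruspini partitions $P$ with $F(P)=F$. We write $D(n,L)$ for the maximum of $d(F)$ over the Ruspini subforests with at most $L$ leaves, and $D(n)$ for the maximum over all Ruspini subforests.
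\end{defn}

In this notation, \cite[Corollary 3.12]{cdm} yields
\begin{equation}\label{eq:old}
D(n,L)\leq L-1\qquad\text{and}\qquad 1\leq D(n)\leq L_n-2 .
\end{equation}
We know of no later improvement of these bounds. The same authors' subsequent paper \cite{luk} deals with triangular bases in \L ukasiewicz logic.

This paper determines how far (\ref{eq:old}) can be improved. After the preliminaries in Section \ref{s:prelim}, we study the dependence on $L$ in Section \ref{s:leaves}. Theorem \ref{th:main1} gives, for large $n$, the order of magnitude of $D(n,L)$ from $L=2$ up to a threshold $M_n$ of order $L_n/\sqrt n$. It also implies that, for $L\geq2$,
\[
D(n,L)\sim(1-\alpha)\lfloor L/2\rfloor\qquad\text{if}\quad\frac{\log L}{\log n!}\to\alpha\in[0,1).
\]
In this range, then, the bound $L-1$ can only be improved by a constant factor. In Section \ref{s:worst} we show that no essentially worse forests appear beyond the threshold. Theorem \ref{th:main2} states that
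\begin{equation}\label{eq:kappa}
D(n)\sim\frac{M_n}{n}\sim\kappa\,\frac{L_n}{n^{3/2}},\qquad\text{where}\quad
\kappa=\sqrt{\frac{2\log^22}{\pi(1-\log2)}}=0.998\ldots
\end{equation}
It also gives the asymptotic value of $D(n,L)$ whenever $nL/L_n\to\infty$. There remains an intermediate range of $L$ in which we obtain the order of magnitude but not the constant.

Section \ref{s:weak} treats the two other classes of families studied in \cite{cdm}. The \emph{weak Ruspini partitions} are, by \cite[Theorem 3.10]{cdm}, the families that are G\"odel-equivalent to a Ruspini partition. If they are admitted as realizations, the worst case drops to within $2$ of $2^n/n$ (Theorem \ref{th:weak}). Moreover, for $n\geq3$ the theory that gives the lower bound in (\ref{eq:kappa}) belongs to a \emph{continuous} weak Ruspini partition (Corollary \ref{cor:gap}). For $2$-overlapping Ruspini partitions, where \cite{cdm} gives a bound quadratic in $n$, the worst case lies between $n-1$ and $n+4$ (Theorem \ref{th:overlap}).

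Several ideas in the proofs are borrowed. Lemma \ref{l:code} adapts the Gilbert--Varshamov argument for permutation codes in the Ulam metric, for which see Farnoud, Skachek and Milenkovic \cite{ulam}. The constant $\kappa$ requires a bound on families of unrelated short chains of ordered partitions. The corresponding problem for subsets was solved by Griggs, Stahl and Trotter \cite{gst}. Our use of flows, and of the variance of the rank in a product of posets, follows ideas of Harper, Alekseev and Engel; see \cite{engel}. The closest work on ordered partitions is by Rossi \cite{rossi}, who constructs matchings between adjacent levels outside a narrow window. For large $n$ that window contains the largest level, which is where we need information, so we prove the required asymptotic estimate directly. Theorem \ref{th:weak} uses balanced Gray codes \cite{gray}.

\section{Preliminary Results}\label{s:prelim}

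We first recall what we need from \cite{cdm}. We then restate the problem in terms of the barycentric subdivision of $\Delta$.

\subsection{Forests}\label{ss:forests}

Call $p,q\in[0,1]^n$ \emph{equivalent} if the lists $(0,p_1,\dots,p_n,1)$ and $(0,q_1,\dots,q_n,1)$ satisfy the same equalities and strict inequalities. Let $\F_n$ be the set of equivalence classes. Put $[p]\leq[q]$ if, for some $\theta\in[0,1]$, replacing by $1$ all coordinates of $q$ that exceed $\theta$ gives a point equivalent to $p$. This order makes $\F_n$ a forest. The forest $F(P)$ is the downset of $\{[P(x)]\mid x\in[0,1]\}$.

\begin{prop}[{\cite[Sections 2 and 3]{cdm}}]\label{p:cdm}
\textup{(i)} Two families $P,P'$ are G\"odel-equivalent if and only if $F(P)=F(P')$.
\textup{(ii)} The classes that meet $\Delta$ are pairwise incomparable. They are the leaves of a subforest $\Rus_n$ of $\F_n$.
\textup{(iii)} The Ruspini subforests are the downsets of the nonempty sets of leaves of $\Rus_n$. A family $P$ is a weak Ruspini partition if and only if $F(P)$ is a Ruspini subforest.
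\end{prop}

\subsection{Patterns and cells}\label{ss:cells}

A \emph{pattern} of \emph{rank} $k\geq0$ is a vector $r$ of nonnegative integers whose positive entries form the set $\{1,\dots,k\}$. A nonnegative real vector determines a pattern: keep its zeros, and replace its $j^{\rm th}$ smallest positive value by $j$. We also write $r$ as $(B_0|B_1|\cdots|B_k)$, where $B_j=\{i\mid r_i=j\}$. Only the block $B_0$ may be empty. Unless otherwise stated, patterns have length $n$.

There are $L_n$ patterns. Adding a new top block with a single element shows that $L_n\geq nL_{n-1}$. Hence, for $1\leq t<n$,
\begin{equation}\label{eq:ratio}
\frac{L_n}{L_{n-t}}\geq\frac{n!}{(n-t)!}\geq(n!)^{t/n}\geq\Big(\frac ne\Big)^t .
\end{equation}

\begin{defn}
We denote by $M_n$ the largest number of patterns having the same rank.
\end{defn}

Clearly $L_n/(n+1)\leq M_n\leq n^n$, so that $\log M_n\sim n\log n$.

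Write $r\sqsubseteq r'$ if $r$ is obtained from $r'$ by deleting some bars, that is, by merging consecutive blocks. Comparability of patterns always refers to $\sqsubseteq$, and not to the order of $\F_n$. The patterns of a given rank form an antichain.

The \emph{cell} $C_r$ of a nonzero pattern $r$ is the set of points of $\Delta$ with pattern $r$. The cells are the relatively open simplices of the barycentric subdivision of $\Delta$. They are nonempty and convex, and
\begin{equation}\label{eq:closure}
\overline{C_{r'}}=\bigcup_{0\neq r\sqsubseteq r'}C_r .
\end{equation}
Two points of $\Delta$ are equivalent precisely when they lie in the same cell. By Proposition \ref{p:cdm}, we may therefore identify a Ruspini subforest $F$ with a nonempty set $\X$ of nonzero patterns, one for each leaf. We write $d(\X)=d(F)$ and $C(\X)=\bigcup_{r\in\X}C_r$. A Ruspini partition $P$ satisfies $F(P)=F$ if and only if it takes its values in $C(\X)$ and meets $C_r$ for every $r\in\X$. In that case we say that $P$ \emph{realizes} $\X$.

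\subsection{Ordered partitions}\label{ss:op}

Let $\OP_n$ be the poset of ordered partitions of $\un$ into nonempty blocks, again ordered by deletion of bars. Write $k(a)$ for the number of blocks of $a\in\OP_n$. The patterns with $B_0=\emptyset$ form a copy of $\OP_n$, in which the rank is $k$. Those with $B_0\neq\emptyset$ form a second copy, in which the rank is $k-1$.

We use the following classical facts. They come from the generating function $1/(1-u(e^z-1))$; see \cite{bender} and \cite[Chapters V and IX]{fs}.

\begin{prop}\label{p:clt}
We have $|\OP_n|=L_n/2\sim n!/(2(\log2)^{n+1})$. Under the uniform distribution on $\OP_n$, the variable $k$ is asymptotically normal, with variance $\sigma^2n+O(1)$, where $\sigma^2=(1-\log2)/(4\log^22)$.
\end{prop}

The constant in (\ref{eq:kappa}) is $\kappa=1/(\sigma\sqrt{2\pi})$.

\section{Discontinuities and the Number of Leaves}\label{s:leaves}

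We begin with lower bounds. If the cells to be visited are far apart in the Hamming distance, then many functions have to jump together.

\begin{lem}\label{l:lower}
Let $\X$ be an antichain of $L$ nonzero patterns. Suppose that, for all distinct $r,r'\in\X$, every point of $\overline{C_r}$ differs from every point of $C_{r'}$ in at least $t$ coordinates. Then
\[
d(\X)\geq\frac tn\Big\lfloor\frac L2\Big\rfloor .
\]
The hypothesis on coordinates always holds for $t=2$.
\end{lem}
\begin{proof}
By (\ref{eq:closure}), $\overline{C_r}\cap C_{r'}=\emptyset$ for distinct $r,r'\in\X$. Distinct points of $\Delta$ differ in at least two coordinates, which proves the last statement.

Let $P$ realize $\X$ with finitely many discontinuities. Each cell of $\X$ is closed in $C(\X)$, so the pattern of $P(x)$ is constant on every interval on which $P$ is continuous. Call $z\in[0,1]$ \emph{essential} if the pattern is constant on no neighbourhood of $z$. The number $m$ of essential points is finite. Their complement consists of at most $m+1$ intervals, and the pattern is constant on each. Thus $L\leq2m+1$, that is, $m\geq\lfloor L/2\rfloor$.

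Let $z$ be essential, with $P(z)\in C_{r'}$. On one side of $z$, and close to it, $P$ takes its values in a cell $C_r$ with $r\neq r'$. By compactness, there is a sequence $x_\nu\to z$ such that $P(x_\nu)$ converges to some $p\in\overline{C_r}$. There are at least $t$ indices $i$ with $p_i\neq f_i(z)$, and for each of them $f_i$ is discontinuous at $z$. So the $n$ functions have at least $tm$ discontinuities altogether.
\end{proof}

\begin{lem}\label{l:code}
Let $1\leq t\leq n$, and put $\Gamma_t=(en/t)^{2t}(2n)^t$. If $L\leq M_n/(2\Gamma_t)$, then
\[
D(n,L)\geq\frac{t+1}n\Big\lfloor\frac L2\Big\rfloor .
\]
\end{lem}
\begin{proof}
Choose a rank $k$ with $M_n$ patterns. For $r,r'$ of rank $k$, write $r\to r'$ if some $p\in\overline{C_r}$ and $q\in C_{r'}$ agree outside a set $T\subseteq\un$ of size $t$. We fix $r$, and count the possible $r'$.

There are $\binom nt\leq(en/t)^t$ choices for $T$. Outside $T$, the point $q$ has at least $k-t$ distinct positive coordinates, and hence so does $p$. By (\ref{eq:closure}), the pattern of $p$ arises from $r$ by deleting at most $t$ bars. This leaves at most $\sum_{j\leq t}\binom nj\leq(en/t)^t$ possibilities for it. These choices determine the pattern of the restriction of $q$ to $\un\setminus T$. We recover $r'$ by inserting the elements of $T$ one at a time. Each of them either joins one of at most $n$ blocks, or forms a new block just above one of them. So there are at most $\Gamma_t$ patterns $r'$ with $r\to r'$, including $r$ itself.

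Join distinct $r,r'$ by an edge if $r\to r'$ or $r'\to r$. The resulting graph has average degree at most $2(\Gamma_t-1)$. By Tur\'an's theorem it has an independent set of size at least $M_n/(2\Gamma_t)$. Apply Lemma \ref{l:lower}, with $t+1$ in place of $t$, to $L$ elements of this set.
\end{proof}

We turn to constructions. The proof of Lemma \ref{l:lower} suggests using each point of discontinuity to visit two new cells.

\begin{defn}
Let $p^1,\dots,p^N\in\Delta$, and put $m=\lfloor N/2\rfloor$. If $N$ is even, set $p^{N+1}=p^N$. Choose $0<x_1<\dots<x_m<1$. The \emph{step map} of the list takes the value $p^{2\nu}$ at $x_\nu$, and the values $p^1,p^3,\dots,p^{2m+1}$, in this order, on the $m+1$ remaining intervals.
\end{defn}

The $i^{\rm th}$ coordinate of the step map is discontinuous at $x_\nu$ only if $p_i^{2\nu-1},p_i^{2\nu},p_i^{2\nu+1}$ are not all equal. Taking one point in each cell already gives
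\begin{equation}\label{eq:half}
D(n,L)\leq\lfloor L/2\rfloor .
\end{equation}

\begin{exmp}
Equality holds in (\ref{eq:half}) when $L\leq n$. Write $\one_A$ for the characteristic vector of $A\subseteq\un$, and let $\X$ consist of the patterns $\one_{\{1,\dots,j\}}$ for $1\leq j\leq L$. Their cells are single points. In any realization, the range of $f_1$ is $\{1,\frac12,\dots,\frac1L\}$. But a function with finite range and $m$ discontinuities takes at most $2m+1$ values.
\end{exmp}

To improve on (\ref{eq:half}) for larger $L$, we choose points in different cells that share most of their coordinates. For $2\leq t<n$, put
\[
G_t=2nt\,L_{n-t}.
\]

\begin{lem}\label{l:points}
Let $T\subseteq\un$ have size $t$, where $2\leq t<n$. One can choose a point $p_T(r)\in C_r$ for each nonzero pattern $r$ so that these points have at most $G_t$ distinct restrictions to $U=\un\setminus T$.
\end{lem}
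\begin{proof}
Let $u$ be the pattern of the restriction of $r$ to $U$. For $i\in U$, set $b_i=2u_i$. For $i\in T$, set $b_i=0$ if $r_i=0$, and $b_i=b_j$ if $r_i=r_j$ for some $j\in U$. In the remaining case set $b_i=2\ell+1$, where $\ell$ is the number of distinct positive values below $r_i$ that $r$ takes on $U$. All $b_i$ are integers between $0$ and $2n-1$.

The vector $b$ has the same zeros as $r$, and its coordinates are ordered as those of $r$, except that different values of $r$ may receive the same odd value. On each set of indices where $b$ takes a given odd value, add $\varepsilon(r_i-\bar r)$ to $b_i$, where $\bar r$ is the mean of $r$ on that set. For small $\varepsilon>0$ the new vector has pattern $r$, and its sum is still $R=\sum_ib_i>0$. Divide it by $R$ to obtain $p_T(r)$.

The restriction of $p_T(r)$ to $U$ is $2u/R$. It is determined by $u$, which has at most $L_{n-t}$ values, and by $\sum_{i\in T}b_i$, which has at most $2nt$ values.
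\end{proof}

\begin{lem}\label{l:list}
Let $\Y$ be a set of $N$ nonzero patterns, and let $2\leq t<n$. There is a list $p^1,\dots,p^N$, with one point in each cell of $\Y$, such that the following hold for each $i\in\un$.
\begin{enumerate}
\item[\textup{(i)}] There are at most $tN/n+2nG_t$ indices $\nu$ with $p_i^\nu\neq p_i^{\nu+1}$.
\item[\textup{(ii)}] The $i^{\rm th}$ coordinate of the step map has at most $tN/(2n)+2nG_t$ discontinuities.
\end{enumerate}
\end{lem}
\begin{proof}
Split $\Y$ into parts $\Y_1,\dots,\Y_n$ of size at most $N/n+1$. Let $T_j=\{j,\dots,j+t-1\}$, with indices taken modulo $n$, and represent $r\in\Y_j$ by $p_{T_j}(r)$. List the parts one after another. Within $\Y_j$, list consecutively the points that agree outside $T_j$. This divides the list into at most $nG_t$ runs.

The $i^{\rm th}$ coordinate is constant on each run, except possibly in the $t$ parts $\Y_j$ with $i\in T_j$. So it changes at most $t(N/n+1)+nG_t$ times, which proves (i).

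For (ii), at most $nG_t$ of the triples $p^{2\nu-1},p^{2\nu},p^{2\nu+1}$ meet more than one run. Each of the $t$ exceptional parts contains the middle points of at most $N/(2n)+1$ triples. On all other triples the $i^{\rm th}$ coordinate is constant.
\end{proof}

We now have all that is needed for our first main result.

\begin{thm}\label{th:main1}
For $2\leq L\leq M_n$, define $s\geq0$ by $L=M_n/n^s$.
\begin{enumerate}
\item[\textup{(i)}] There are absolute constants $c,c'>0$ such that, for all sufficiently large $n$ and all such $L$,
\[
c\,\frac{(1+s)L}{n}\leq D(n,L)\leq c'\,\frac{(1+s)L}{n}.
\]
\item[\textup{(ii)}] If $L=L(n)$ is such that $\log s/\log n\to1$, then $\displaystyle D(n,L)\sim\frac sn\Big\lfloor\frac L2\Big\rfloor$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Lower bounds.} Note that $s\leq n$. Lemma \ref{l:lower}, applied to $L$ patterns of the same rank, gives
\begin{equation}\label{eq:basic}
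D(n,L)\geq\frac2n\Big\lfloor\frac L2\Big\rfloor\qquad(L\leq M_n).
\end{equation}
If $s\geq4$ and $n\geq30$, take $t=\lfloor s/4\rfloor$. Then $2\Gamma_t\leq(4e^2n^3)^t\leq n^{4t}\leq n^s$, so Lemma \ref{l:code} gives $D(n,L)\geq\frac s{4n}\lfloor L/2\rfloor$. Since $\lfloor L/2\rfloor\geq L/3$, the lower bound in (i) follows.

For (ii), fix $0<\varepsilon<1$ and take $t=\lfloor(1-\varepsilon)s\rfloor$. Then $en/t=n^{o(1)}$, so that $2\Gamma_t=n^{(1+o(1))t}\leq n^s$ for large $n$. Lemma \ref{l:code} gives $D(n,L)\geq(1-\varepsilon)\frac sn\lfloor L/2\rfloor$.

\emph{Upper bounds.} Let $n\geq16$, and put
\[
t=\Big\lceil\frac{s+6}{1-1/\log n}\Big\rceil,\qquad\text{so that}\quad(n/e)^t\geq n^{s+6}.
\]
If $t<n$, then (\ref{eq:ratio}) and $L_n\leq2nM_n=2n^{s+1}L$ give
\[
2nG_t\leq4n^3(e/n)^tL_n\leq\frac{8L}{n^2}\leq\frac L{2n}.
\]
By Lemma \ref{l:list}(ii), therefore,
\[
D(n,L)\leq\frac{(t+1)L}{2n}.
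\]
If $t\geq n$, the same inequality follows from (\ref{eq:half}). Since $t+1=(1+o(1))s+O(1)$, this proves the upper bound in (i). It also proves the upper bound in (ii) along any subsequence on which $L\to\infty$. Along a subsequence on which $L$ is bounded we have $s\sim n$, and (\ref{eq:half}) suffices.
\end{proof}

\begin{cor}
If $L=L(n)\geq2$ and $\log L/\log n!\to\alpha\in[0,1)$, then $D(n,L)\sim(1-\alpha)\lfloor L/2\rfloor$.
\end{cor}
\begin{proof}
Since $\log M_n\sim\log n!\sim n\log n$, we have $s\sim(1-\alpha)n$.
\end{proof}

\section{The Worst Ruspini Subforests}\label{s:worst}

By (\ref{eq:basic}), $D(n)\geq(M_n-1)/n$. To match this bound we need two things. First, almost every jump should involve only two functions, and the jumps should be shared evenly. Second, we must show that a forest with more than $M_n$ leaves does not call for essentially more jumps.

\begin{defn}
A \emph{component} of a set $\X$ of nonzero patterns is a connected component of its comparability graph. A component is \emph{small} if it has one element, and \emph{large} otherwise. The \emph{weight} $\omega(\X)$ is the number of small components plus twice the number of large ones.
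\end{defn}

The reason for the distinction is that a small component can be visited at a single point of $[0,1]$, whereas a large one cannot. Clearly $\omega(\X)\leq|\X|$.

If $r\sqsubseteq r'$, every segment from a point of $C_r$ to a point of $C_{r'}$ lies in $C_r\cup C_{r'}$. Hence, for each component $K$ and each $p\in C(K)$, there is a continuous loop in $C(K)$, based at $p$, that meets all cells of $K$.

\begin{lem}\label{l:bundles}
For $n\geq5$, every nonempty set $\X$ of nonzero patterns, and every integer $g\geq1$,
\[
d(\X)\leq\Big(1+\frac2g\Big)\frac{\omega(\X)}n+O\Big(\frac{gL_n}{n^2}\Big),
\]
with an absolute implied constant.
\end{lem}
\begin{proof}
Write $\omega=\omega(\X)$. By a \emph{tour} we mean a map from a compact interval to $C(\X)$ that is continuous at both endpoints and has the same value there. We call this value its \emph{base point}. We first cover $\X$ by a small number of tours, and then join them.

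Choose a representative pattern in each component. Go through the pairs
\[
T=\{1,2\},\{2,3\},\dots,\{n,1\}
\]
cyclically. At each step remove a \emph{bundle}, consisting of either $2g$ small components or $g$ large components, such that the points $p_T(r)$ of their representatives $r$ agree outside the current pair $T$. By Lemma \ref{l:points} and the pigeonhole principle, this is possible as long as at least $2gG_2$ small components, or at least $gG_2$ large ones, remain. We stop when neither condition holds. Each bundle has weight $2g$, so the number $\beta$ of bundles is at most $\omega/(2g)$. Fewer than $3gG_2$ components are left over.

For a bundle of small components with points $p^1,\dots,p^{2g}$, take the step map of the list $p^1,\dots,p^{2g},p^1$. For a bundle of large components with points $p^1,\dots,p^g$, run through the components one after another along loops based at these points, and finish with a constant piece at $p^1$. In either case we get a tour that meets all cells of the bundle. It has at most $g$ points of discontinuity, and only its coordinates in $T$ can be discontinuous.

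Each pair $T$ is used at most $\beta/n+1$ times, and each index lies in two pairs. So, over all bundles, each coordinate has at most
\[
2g(\beta/n+1)\leq\omega/n+2g
\]
discontinuities. Cover each remaining component by a continuous loop. We now have $N\leq\omega/(2g)+3gG_2$ tours, whose base points lie in distinct cells.

Apply Lemma \ref{l:list}(i), with $t=4$, to these $N$ cells. Since cells are convex, we can move each base point to the point supplied by the lemma, by adding a segment at both ends of the tour. This creates no discontinuities. Concatenate the tours in the order of the list, taking at each junction the base point of the next tour as the value, and rescale the domain to $[0,1]$. The result realizes $\X$, and each coordinate has at most
\[
\frac\omega n+2g+\frac{4N}n+2nG_4\leq\Big(1+\frac2g\Big)\frac\omega n+2g+\frac{12gG_2}n+2nG_4
\]
discontinuities. By (\ref{eq:ratio}), $G_2=O(L_n/n)$ and $G_4=O(L_n/n^3)$.
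\end{proof}

It remains to bound the weight. A \emph{flow} on a finite poset assigns a number $y(a,b)\geq0$ to each pair such that $b$ covers $a$. We put $\up(a)=\sum_by(a,b)$ and $\down(b)=\sum_ay(a,b)$.

\begin{lem}\label{l:flow}
Let $m\geq1$, and let $\mu_m$ be the mean of $k$ on $\OP_m$. There is a flow $y$ on $\OP_m$ such that $y\leq1$ and, for all $a\in\OP_m$,
\[
\up(a)\leq m,\qquad\up(a)-\down(a)=\mu_m-k(a).
\]
\end{lem}
\begin{proof}
We may assume $m\geq2$. The flow will be the gradient of a potential, and its sign will follow from a maximum principle.

The \emph{cut set} of $(B_1|\cdots|B_k)$ is the set of partial sums $|B_1|+\dots+|B_j|$ for $1\leq j<k$. It is a subset $S$ of $E=\{1,\dots,m-1\}$. Below, $i$ and $j$ range over $E$, and $S+j$, $S-j$ denote the addition and removal of an element. Let $w(S)$ be the number of ordered partitions with cut set $S$. If $j\in S$ separates blocks of sizes $u$ and $v$, then
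\[
\delta_j(S):=\frac{w(S-j)}{w(S)}=\binom{u+v}u^{-1}\in\Big(0,\frac12\Big].
\]
There is a real function $\varphi$ on the subsets of $E$ whose increments $h(S,j)=\varphi(S+j)-\varphi(S)$, defined for $j\notin S$, satisfy
\begin{equation}\label{eq:poisson}
\sum_{j\in S}\delta_j(S)\,h(S-j,j)-\sum_{j\notin S}h(S,j)=|S|+1-\mu_m
\end{equation}
for all $S$. Indeed, after multiplication by $w(S)$ the left side is the Laplacian of $\varphi$ on the cube, with conductance $w(S)$ on the edge from $S$ to $S+j$. The cube is connected, and the right sides then add up to zero. So the system is solvable.

We claim that $0\leq h\leq1$. Fix $i\notin S$, and put $\varepsilon_j=\delta_j(S+i)-\delta_j(S)$ for $j\in S$. The new cut $i$ changes $\delta_j$ only if $j$ is an endpoint of the block it splits, and then $\delta_j$ increases. There are at most two such $j$. Hence
\[
\varepsilon_j\geq0,\qquad\sum_{j\in S}\varepsilon_j\leq1 .
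\]
Subtract (\ref{eq:poisson}) at $S$ from (\ref{eq:poisson}) at $S+i$. Using the identity
\[
h(S'+i,j)-h(S',j)=h(S'+j,i)-h(S',i)\qquad(i\neq j,\ \ i,j\notin S'),
\]
we obtain
\begin{multline}\label{eq:max}
\big(1+\delta_i(S+i)\big)h(S,i)+\sum_{j\in S}\varepsilon_j\,h(S+i-j,j)\\
+\sum_{j\in S}\delta_j(S)\big(h(S,i)-h(S-j,i)\big)+\sum_{j\notin S+i}\big(h(S,i)-h(S+j,i)\big)=1 .
\end{multline}
Let $h_{\max}$ and $h_{\min}$ be the extreme values of $h$. The two sums in the second line of (\ref{eq:max}) are nonnegative where $h(S,i)=h_{\max}$, and nonpositive where $h(S,i)=h_{\min}$. Suppose that $h_{\min}<0$. At a maximum, (\ref{eq:max}) gives $h_{\max}\leq1-h_{\min}$. At a minimum, it then gives
\[
\big(1+\delta_i(S+i)\big)h_{\min}\geq1-(1-h_{\min})=h_{\min},
\]
which is absurd. So $h\geq0$, and (\ref{eq:max}) at a maximum now gives $h\leq1$. The claim is proved.

If $b$ covers $a$, with cut sets $S+j$ and $S$ respectively, put $y(a,b)=\delta_j(S+j)h(S,j)$. An element with cut set $S$ is covered by $1/\delta_j(S+j)$ elements with cut set $S+j$, for each $j\notin S$. It covers exactly one element with cut set $S-j$, for each $j\in S$. Thus the two sums in (\ref{eq:poisson}) are $\down$ and $\up$, and the lemma follows.
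\end{proof}

\begin{prop}\label{p:sparse}
If each element of $\Y\subseteq\OP_n$ is comparable with at most one other element of $\Y$, then
\[
|\Y|\leq(\kappa+o(1))\frac{|\OP_n|}{\sqrt n},
\]
uniformly in $\Y$.
\end{prop}
\begin{proof}
Fix a large integer $m$. We let $n\to\infty$ first, and $m\to\infty$ at the end.

\emph{Step 1: decomposition into products.} The blocks of an ordered partition occupy consecutive intervals of the positions $1,\dots,n$. Call a block \emph{marked} if its interval contains a multiple of $m$. Put two ordered partitions in the same \emph{class} if they have the same marked blocks in the same positions, and corresponding maximal runs of unmarked blocks have the same union. A run occupies no multiple of $m$, so its union can be partitioned arbitrarily without leaving the class. Each class, with the induced order, is therefore a product
\[
Q\cong\OP_{m_1}\times\dots\times\OP_{m_\ell},\qquad1\leq m_j<m,\quad\ell\leq n/m+1 .
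\]

Let $u=n-\sum_jm_j$ be the total size of the marked blocks. We show that $u$ is rarely large. Put $\rho=\log2$. Since $\sum_{v\geq1}\rho^v/v!=1$, splitting off the first block shows by induction that $|\OP_j|\leq j!\,\rho^{-j}$. So, if the intervals of the marked blocks are prescribed and have lengths $v_1,v_2,\dots$, the number of ordered partitions is
\[
n!\prod_i\frac1{v_i!}\prod_j\frac{|\OP_{m_j}|}{m_j!}\leq n!\,\rho^{-n}\prod_i\frac{\rho^{v_i}}{v_i!}.
\]
Attach each marked interval to the least multiple of $m$ it contains. Each multiple receives at most one interval, and there are at most $v$ candidates of length $v$. Hence
\[
\sum_{a\in\OP_n}2^{u(a)}\leq n!\,\rho^{-n}\Big(1+\sum_{v\geq1}v\frac{(2\rho)^v}{v!}\Big)^{n/m}
=n!\,\rho^{-n}(1+8\rho)^{n/m}\leq n!\,\rho^{-n}\,2^{3n/m}.
\]
By Proposition \ref{p:clt}, the classes with $u\geq4n/m$ contain only $O(2^{-n/m}|\OP_n|)$ elements. We discard them.

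\emph{Step 2: a flow on each class.} Let $Q$ be a remaining class, with the uniform distribution. Let $\mu$ and $V$ be the mean and the variance of $k$ on $Q$. By Proposition \ref{p:clt}, applied to the factors,
\begin{equation}\label{eq:V}
V=\sigma^2(n-u)+O(\ell)=\big(\sigma^2+O(1/m)\big)n,
\end{equation}
with absolute implied constants. We take $m$ so large that $V\geq\sigma^2n/2$.

A covering pair in $Q$ is a covering pair in one factor, so Lemma \ref{l:flow} induces a flow $y\leq1$ on $Q$ with $\up-\down=\mu-k$. Since $k$ increases by $1$ along each covering pair,
\[
\sum_{a\in Q}\up(a)=\sum_{a\in Q}k(a)\big(\down(a)-\up(a)\big)=\sum_{a\in Q}k(a)\big(k(a)-\mu\big)=V|Q| .
\]
Thus $\up$ has mean $V$. It is a sum of $\ell$ independent variables with values in $[0,m]$, so its variance is $O(mn)$. Call $a\in Q$ \emph{typical} if
\[
\up(a)\geq V-n^{4/5}\qquad\text{and}\qquad|k(a)-\mu|\leq n^{4/5}.
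\]
By Chebyshev's inequality, all but $O(mn^{-3/5}|Q|)$ elements of $Q$ are typical.

\emph{Step 3: counting along chains.} The covering digraph has no directed cycles. So $y$ is a nonnegative combination of directed paths, each running from an element with $\up>\down$ to one with $\up<\down$. The total weight of these paths is
\[
\Phi=\sum_{a\in Q}\max\{\mu-k(a),0\}=(1+o(1))\,|Q|\sqrt{\frac V{2\pi}}.
\]
To justify the last equality, note that $k-\mu$ is a sum of independent centred variables bounded by $m$, and that $V\to\infty$. Hence $(k-\mu)/\sqrt V$ converges in distribution to a standard normal variable along any sequence of remaining classes. Its second moment is $1$, so the mean of its negative part converges to $1/\sqrt{2\pi}$. In particular, the estimate is uniform in $Q$.

Let $\Y'$ be the set of typical elements of $\Y\cap Q$. The paths through a given $a\in\Y'$ have weight at least $\up(a)\geq V-n^{4/5}$. A path is a chain, so it contains at most two elements of $\Y'$.

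Suppose that $a,b\in\Y'$ and $a\sqsubset b$. A path through both must leave $a$ for an element that covers $a$ and lies below or equals $b$. There are $k(b)-k(a)\leq2n^{4/5}$ such elements, one for each bar of $b$ that is missing from $a$. Since $y\leq1$, the paths through both $a$ and $b$ have weight at most $2n^{4/5}$. There are at most $|\Y'|/2$ such pairs. Therefore
\[
|\Y'|\,(V-n^{4/5})\leq\Phi+|\Y'|\,n^{4/5},\qquad\text{whence}\qquad|\Y'|\leq(1+o(1))\frac{|Q|}{\sqrt{2\pi V}}.
\]
Sum over the classes, using (\ref{eq:V}). The discarded and the atypical elements number $o(|\OP_n|/\sqrt n)$, so
\[
\limsup_{n\to\infty}\ \max_{\Y}\frac{|\Y|\sqrt n}{|\OP_n|}\leq\frac1{\sqrt{2\pi(\sigma^2-O(1/m))}}.
\]
Letting $m\to\infty$ completes the proof.
\end{proof}

Our second main result follows.

\begin{thm}\label{th:main2}
We have
\[
D(n)\sim\frac{M_n}n\sim\kappa\,\frac{L_n}{n^{3/2}}\sim\frac{\kappa\,n!}{n^{3/2}(\log2)^{n+1}}.
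\]
More generally, if $L=L(n)$ satisfies $nL/L_n\to\infty$, then $D(n,L)\sim\min\{L,M_n\}/n$.
\end{thm}
\begin{proof}
Given $\X$, select the element of each small component, and two elements of each large one. We obtain $\omega(\X)$ patterns, each comparable with at most one of the others. Apply Proposition \ref{p:sparse} in each of the two copies of $\OP_n$ described in Subsection \ref{ss:op}. This gives
\begin{equation}\label{eq:weight}
\omega(\X)\leq(\kappa+o(1))L_n/\sqrt n,
\end{equation}
uniformly in $\X$. In particular, the right side bounds $M_n$.

Conversely, fix $\varepsilon>0$. By Proposition \ref{p:clt}, the proportion of patterns whose rank is within $\varepsilon\sqrt n$ of the mean tends to $\kappa\int_{-\varepsilon}^{\varepsilon}e^{-x^2/(2\sigma^2)}\,dx$. These patterns have at most $2\varepsilon\sqrt n+1$ different ranks. Letting $\varepsilon\to0$, we conclude that $M_n\sim\kappa L_n/\sqrt n$.

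Now suppose that $nL/L_n\to\infty$, and put $L'=\min\{L,M_n\}$. Then $nL'/L_n\to\infty$ as well. By (\ref{eq:basic}), $D(n,L)\geq(L'-1)/n$. On the other hand, (\ref{eq:weight}) and $\omega(\X)\leq|\X|$ show that $\omega(\X)\leq(1+o(1))L'$ whenever $|\X|\leq L$. Apply Lemma \ref{l:bundles} with $g=\lceil(nL'/L_n)^{1/2}\rceil$. Since $g\to\infty$ and $gL_n/n^2=o(L'/n)$, we obtain $D(n,L)\leq(1+o(1))L'/n$. Taking $L=L_n$ gives the statement about $D(n)$.
\end{proof}

\section{Weak Ruspini Partitions, and $2$-overlapping Ruspini Partitions}\label{s:weak}

We now ask the same question for the other two classes of families considered in \cite{cdm}.

\begin{defn}
Let $D_{\rm w}(n)$ be the least integer such that every Ruspini subforest is the forest of a weak Ruspini partition $P$ with $d(P)\leq D_{\rm w}(n)$. Let $D_2(n)$ be the maximum of $d(F)$ over the forests $F$ of $2$-overlapping Ruspini partitions.
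\end{defn}

For a Ruspini subforest $F$, put $W(F)=\{p\in[0,1]^n\mid[p]\in F\}$. A family $P$ satisfies $F(P)=F$ if and only if it takes its values in $W(F)$ and meets every leaf of $F$. By Proposition \ref{p:cdm}, any such family is a weak Ruspini partition.

The \emph{support} of a point is the set of indices of its positive coordinates. Let $q\in W(F)$ have support $A$. Then $[\one_A]\leq[q]$, and $(1-\tau)q+\tau\one_A$ is equivalent to $q$ for $0\leq\tau<1$. Hence
\begin{equation}\label{eq:star}
\text{the segment from $q$ to $\one_A$ lies in $W(F)$.}
\end{equation}

We shall use the existence of balanced Gray codes, proved by Bhat and Savage \cite{gray}; an earlier construction is attributed to T.~Bakos. For every $n$, the subsets of $\un$ can be listed cyclically so that consecutive sets differ in one element, and the numbers of times that any two elements change differ by at most $2$. In particular, each element changes at most $2^n/n+2$ times.

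\begin{thm}\label{th:weak}
For every $n\geq2$, we have $|D_{\rm w}(n)-2^n/n|\leq2$.
\end{thm}
\begin{proof}
Let $F$ be a Ruspini subforest, and let $A$ be a support that occurs in $W(F)$. By (\ref{eq:star}), there is a continuous loop in $W(F)$, based at $\one_A$, that meets all leaves with support $A$. Concatenate these loops in the order of a balanced Gray code. Omitting sets from the code does not increase the number of changes of any element. So each $f_i$ has at most $2^n/n+2$ discontinuities.

For the lower bound, let $F$ correspond to the set of all patterns of rank $1$. Then $W(F)$ consists of the points $\one_{\{i\}}$, and of the sets $\{\lambda\one_A\mid0<\lambda\leq1\}$ with $|A|\geq2$. Each of these pieces is closed in $W(F)$. Suppose that $F(P)=F$ and that $P$ has finitely many discontinuities. The support of $P(x)$ is then constant on each interval of continuity. All $2^n-n-1$ supports of size at least two must occur.

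Let $z$ be a point of discontinuity. Let $A$, $B$, $C$ be the supports just before $z$, at $z$, and just after $z$, with $A=B$ if $z=0$ and $C=B$ if $z=1$. We claim that, if $A,B,C$ are distinct and $|B|\geq2$, then at least two functions are discontinuous at $z$. Suppose that only $f_i$ is. Choose $j\in B\setminus\{i\}$, and put $\lambda=f_j(z)$. Near $z$ we have $f_j>\lambda/2$, so every coordinate of $P$ is either $0$ or greater than $\lambda/2$. By continuity, each index other than $i$ belongs to all of $A,B,C$ or to none. So at most two of these sets are distinct, and the claim follows.

Now let $x$ increase from $0$ to $1$. By the claim, the number of new supports of size at least two that appear at $z$, or just after it, is at most the number of functions discontinuous at $z$. Allowing for the support of $P(0)$, the functions have at least $2^n-n-2$ discontinuities altogether. Thus $d(P)\geq2^n/n-2$.
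\end{proof}

The gap between Theorems \ref{th:main2} and \ref{th:weak} is even wider for individual theories. The lower bound in Theorem \ref{th:main2} is attained by a theory that needs no discontinuities at all in the weak setting.

\begin{cor}\label{cor:gap}
For every $n\geq3$ there is a continuous, piecewise linear weak Ruspini partition $P$ such that every Ruspini partition G\"odel-equivalent to $P$ has a member with at least $(M_n-1)/n$ points of discontinuity. This number is asymptotic to $D(n)$.
\end{cor}
\begin{proof}
Choose a rank $k$ with $M_n$ patterns, and let $F$ correspond to the set of these patterns. There are $2^n-1$ patterns of rank $1$, and $3^n-2^{n+1}+1$ of rank $2$, so $k\geq2$. Lemma \ref{l:lower} gives $d(F)\geq(M_n-1)/n$. In view of Theorem \ref{th:main2}, it suffices to show that any two points of $W(F)$ are joined by a polygonal path in $W(F)$.

The supports that occur in $W(F)$ are the sets $A$ with $|A|\geq k$. Take such a set, and let $i\notin A$. There is a pattern of rank $k$ with $B_1=\{i\}$ and $B_2\cup\dots\cup B_k=A$. For $0<\tau\leq1$, the class of $\one_A+\tau\one_{\{i\}}$ lies below the corresponding leaf. So $W(F)$ contains the segment from $\one_A$ to $\one_{A\cup\{i\}}$. Together with (\ref{eq:star}), this joins every point of $W(F)$ to $\one_{\un}$.
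\end{proof}

Finally, the forest of a $2$-overlapping Ruspini partition has up to $(3n^2-n)/2$ leaves \cite[proof of Corollary 4.8]{cdm}. Thus (\ref{eq:old}) gives a quadratic bound on $D_2(n)$. The true growth is linear.

\begin{thm}\label{th:overlap}
For every $n\geq2$, we have $n-1\leq D_2(n)\leq n+4$.
\end{thm}
\begin{proof}
The relevant cells are the vertices $e_i=\one_{\{i\}}$ of $\Delta$, the midpoints $m_{ij}$ of its edges, and the open half-edges $H_{ij}$ between $e_i$ and $m_{ij}$. The $n(n-1)$ half-edges form an antichain, so Lemma \ref{l:lower} gives $D_2(n)\geq n-1$.

For the upper bound, let $\X$ be a nonempty set of such cells. Each component of $\X$ is of one of three kinds.
\begin{enumerate}
\item[(\textit{a})] It is a single midpoint.
\item[(\textit{b})] It contains a half-edge but no vertex, and so lies inside one edge of $\Delta$.
\item[(\textit{c})] It contains a vertex.
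\end{enumerate}
Let $E_a$ and $E_b$ be the graphs on $\un$ formed by the edges that carry a component of kind (\textit{a}) and (\textit{b}), respectively. They have no edge in common. An edge $\{i,j\}$ of $E_b$ carries either one component of kind (\textit{b}), or the two small components $H_{ij}$ and $H_{ji}$.

We build $P$ from pieces defined on half-open intervals $(x,x']$. Each piece is continuous on $(x,x')$, and has the same limit at both ends of that open interval. We call this limit its \emph{anchor}.

For a component of kind (\textit{a}), use a constant piece. For a component of kind (\textit{c}), use a loop through all its cells, anchored at one of its vertices. For an edge of $E_b$, name its ends $i,j$ so that $H_{ij}$ belongs to a component of kind (\textit{b}). On $(x,x')$, run through all cells of this component, with limit $e_i$ at both ends. At $x'$, take a value in the second component of kind (\textit{b}) on this edge if there is one, and in $H_{ij}$ otherwise. This value differs from the anchor $e_i$ only in the coordinates $i$ and $j$.

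Orient $E_a$ so that each vertex $j$ has in-degree at most $\lceil\deg_{E_a}(j)/2\rceil$. To do so, join a new vertex to all vertices of odd degree, and follow Euler circuits. Now arrange the pieces along $(0,1]$. First come the midpoints, grouped according to the tails of their edges. Then come the other pieces, grouped according to their anchors. Let $P(0)$ be the first midpoint if $E_a$ has an edge, and any point of $C(\X)$ otherwise. Then $P$ realizes $\X$.

Fix $j\in\un$. The function $f_j$ can be discontinuous at the right end of a piece for only two reasons. The first is that the value there differs from the anchor in coordinate $j$. This happens at most $\deg_{E_b}(j)$ times. The second is that two consecutive anchors differ in coordinate $j$. In the list of anchors, the places where this coordinate is nonzero are covered by at most $2+\lceil\deg_{E_a}(j)/2\rceil$ runs on which it is constant: one for $e_j$, one for the edges with tail $j$, and one for each edge with head $j$. So the second reason occurs at most $\deg_{E_a}(j)+5$ times.

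If $E_a$ has an edge, $P$ is continuous at $0$. If it has none, the second reason occurs at most twice, which leaves room for a discontinuity at $0$. In both cases $f_j$ has at most
\[
\deg_{E_a}(j)+\deg_{E_b}(j)+5\leq n+4
\]
points of discontinuity.
\end{proof}

\end{document}
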